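# Minimal Multiplicative Factorization of Regular Multi-Valued NIN-AND Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplicative Factorization (MF) allows Bayesian Network (BN) inference to exploit multi-valued Non-Impeding Noisy-AND Tree (NAT) models, at the cost of several auxiliary variables per gate. We give every NAT model an exact MF with one auxiliary variable, whose domain size $\rho$ is computed by a recursion on the tree. For regular models, no MF has fewer joint auxiliary states, so $\rho$ is the tensor rank of the model. Almost all models are regular when every cause has more values than the effect. As $\rho$ can be exponential in the number $n$ of causes, we also give an MF of polynomial size. For almost all models with non-binary causes, its number of auxiliary variables is within a constant factor of the least possible under the same domain bound. Finally, consider BNs whose NATs come from an efficiently constructible sequence of trees. If $\rho$ grows polynomially, inference takes polynomial time at every fixed treewidth of the unmoralized graph. If $\log\rho/\log n\to\infty$ for binary effects, it does not even at treewidth two, assuming the Exponential Time Hypothesis.

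*Keywords:* Bayesian networks, causal independence models, NAT models, multiplicative factorization, tensor rank, treewidth.

## 1. Introduction

The Conditional Probability Table (CPT) of an effect in a BN [2] grows exponentially with the number $n$ of its causes. Noisy-MAX [3] needs only linearly many parameters, but its causes can only reinforce each other. Multi-valued NAT models [4] keep the linear count, allow causes to undermine each other as well, and contain noisy-MAX as the case of one dual gate [1].

To use such a model in inference, one can write its CPT as a marginal of a product of small potentials. Takikawa and D'Ambrosio [5] introduced such an MF for noisy-MAX. Díez and Galán [6] reduced it to one auxiliary variable with $\eta+1$ values, where $\eta+1$ is the domain size of the effect. Savicky and Vomlel [7] related single-variable factorizations to tensor rank and proved this size minimal for the MAX function. Ranks of general CPTs have been estimated numerically [8].

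For NAT models, Xiang and Jin [1, Theorem 9] proved the exactness of an MF that uses at least $\eta$ auxiliary variables per gate. It takes $O(n\eta(\eta+3^\eta))$ space when causes have the domain size of the effect. Two of their design criteria ask for as few auxiliary variables, and as small domains, as possible, but they give no lower bound. Xiang and Loker [9] later converted NAT models gate by gate into BN segments of polynomial size. Minimal dimensions along a fixed tree are known to be matrix ranks (see [10]), but this does not determine tensor rank. To our knowledge, the minimum has not been determined for NATs with more than one gate.

This paper makes three contributions.

1. Every NAT model has an exact MF with a single auxiliary variable of explicit domain size $\rho$ (Theorem 1). For regular models, $\rho$ is the exact minimum over all MFs, however many auxiliary variables they use (Theorem 2). This extends the results of [6, 7] from one gate to every NAT.
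2. Every NAT model has a tree-structured MF of polynomial size with $O(n/\log n)$ auxiliary variables. Under a weaker regularity condition, it uses at most $5j^*+1$ of them, where $j^*$ is the minimum for that model under the same domain bound (Theorem 3).
3. The same recursion governs inference. It bounds the junction tree in terms of the unmoralized graph (Theorem 4), and a conditional lower bound applies to all algorithms (Theorem 5 and Corollary 3).

Sec. 2 fixes notation. The single-variable MF is constructed in Sec. 3 and shown minimal in Sec. 4. Sec. 5 treats MFs of polynomial size, and Sec. 6 treats inference.

## 2. Multi-Valued NAT Models and Their MFs

The effect $e$ has values $e^0,\dots,e^\eta$ with $\eta\ge1$. Its causes form the set $C=\{c_1,\dots,c_n\}$ with $n\ge2$. Each $c_i$ has one *inactive* value $c_i^0$ and between 1 and $m$ *active* values.

A NAT $T$ is a rooted tree whose leaves are the causes and whose other nodes are *gates*. Each gate has at least two inputs and is *dual* or *direct*. Adjacent gates differ in kind. We call the root the *top gate* (it is the leaf gate of [1]). The set of causes at or below a node $v$ is $C_v$.

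For a set $S$ of causes, let $\mathbf 1_S$ be the constant function 1 of $S$. Let $\mathbf z_S$ be the indicator that all causes in $S$ are inactive. We write $\mathbf 1_v,\mathbf z_v$ when $S=C_v$, and $\otimes$ for products of functions of disjoint sets of variables.

For each *level* $k=1,\dots,\eta$, let $s_v^k$ be the probability that the active causes in $C_v$, acting alone, produce $e\ge e^k$. It is 0 if none is active. At a cause, its values are the parameters $P(e\ge e^k\leftarrow c_i^a)$. A dual gate multiplies the failure probabilities of its inputs. A direct gate multiplies the success probabilities of those inputs that contain an active cause. With $u$ ranging over the inputs of $v$, this reads

$$\mathbf 1_v-s_v^k=\bigotimes_u(\mathbf 1_u-s_u^k)\ \ (v\text{ dual}),\qquad s_v^k+\mathbf z_v=\bigotimes_u(s_u^k+\mathbf z_u)\ \ (v\text{ direct}).\tag{1}$$

Adding $\mathbf z$ is the pseudo-probabilistic device of [1]. The CPT is given by $P(e\ge e^k|C)=s^k$, where $s^k$ belongs to the top gate.

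Denote the left side of (1) by $G_v^k$ and the factor of input $u$ by $H_u^k$. Because kinds alternate, we have for gates $v$

$$G_v^k=\bigotimes_u H_u^k,\qquad H_v^k=\mathbf 1_v+\mathbf z_v-G_v^k.\tag{2}$$

At the top gate, the second equation defines $H_v^k$. Every $H_u^k$ equals 1 when all of $C_u$ is inactive.

**Definition 1.** *An **MF** of a NAT model consists of finite auxiliary variables and real potentials. Each potential involves any auxiliary variables and at most one of $e,c_1,\dots,c_n$. The product of the potentials, summed over the auxiliary variables, equals $P(e|C)$. The **joint size** of the MF is the product of the auxiliary domain sizes.*

This covers the MFs of [1, 5, 6], with the internal variables of [1] counted as auxiliary.

A *product function* is a product of functions of single variables. Fixing the auxiliary variables of an MF leaves a product function. Hence an MF of joint size $J$ writes the CPT as a sum of $J$ product functions. Conversely, such a sum is an MF with one auxiliary variable $d$ that indexes the summands, and with potentials $f(d,e)$ and $f(d,c_i)$. The least joint size is therefore the tensor rank of the CPT [7].

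Our constructions apply to all models. The lower bounds use the following condition.

**Definition 2.** *Let $K$ be a nonempty set of levels. A NAT model is **$K$-regular** if, for each cause $c_i$, the functions $\mathbf 1_i$, $\mathbf z_i$ and $s_i^k$ $(k\in K)$ are linearly independent. It is **regular** if this holds for $K=\{1,\dots,\eta\}$.*

Equivalently, the matrix with one row $(1,(s_i^k(c_i^a))_{k\in K})$ per active value has full column rank. This holds for almost all parameters once each cause has at least $|K|+1$ active values.

## 3. MF with a Single Auxiliary Variable

Expanding (2) recursively gives a sum of product functions, but some summands cancel and others merge. We track both events with three labels. Sec. 4 shows that, for regular models, there is no further saving.

### 3.1. Term Lists of Gates

A *term* at node $v$ is a sequence $t=(t^1,\dots,t^\eta)$ of product functions of $C_v$. Some terms are marked *plain*. Up to sign, a plain term is a product of factors $\mathbf 1_i$ or $\mathbf z_i$, and it is the same at all levels. Each list of terms carries one of three labels.

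- A **full** list contains the plain terms $\mathbf 1_v$ and $\mathbf z_v$.
- A **pivoted** list has no plain term. For some cause $y$, its *pivot*, it contains terms $\ell^k\otimes\mathbf 1_{C_v\setminus y}$ and $\tilde\ell^k\otimes\mathbf z_{C_v\setminus y}$, where $\ell^k,\tilde\ell^k$ are functions of $y$. If $v$ is a gate, these are two different terms.
- A **free** list is subject to no requirement.

**Definition 3.** *The lists $\mathcal G_v$ and $\mathcal H_v$ are built from the causes upward.*

1. *For a cause $y$, the list $\mathcal H_y$ has the single non-plain term $H_y^k$. It is pivoted, with pivot $y$.*
2. *For a gate $v$, the list $\mathcal G_v$ consists of all products of one term from each input list $\mathcal H_u$. A product is plain if all its components are. The list is full if all input lists are full. It is pivoted, with the same pivot, if one input list is pivoted and the rest are full. Otherwise it is free.*
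3. *To obtain $\mathcal H_v$, negate the terms of $\mathcal G_v$ and add $\mathbf 1_v+\mathbf z_v$ as follows.*
   - *If $\mathcal G_v$ is free, append the plain terms $\mathbf 1_v$ and $\mathbf z_v$. Then $\mathcal H_v$ is full.*
   - *If $\mathcal G_v$ is full, delete $-\mathbf 1_v$ and $-\mathbf z_v$. Then $\mathcal H_v$ is free.*
   - *If $\mathcal G_v$ is pivoted, replace the factors $-\ell^k$ and $-\tilde\ell^k$ by $\mathbf 1_y-\ell^k$ and $\mathbf z_y-\tilde\ell^k$. Then $\mathcal H_v$ is pivoted.*

**Proposition 1.** *Every list meets the requirement of its label. At level $k$, the terms of $\mathcal G_v$ sum to $G_v^k$, and those of $\mathcal H_v$ sum to $H_v^k$.*

Proof: We use induction. At a cause, the single term serves as both required terms. In rule 2, multiplying the terms $\mathbf 1_u$, or the terms $\mathbf z_u$, of full lists gives the two terms of a full list. Multiplying them with the required terms of one pivoted list gives the two terms of a pivoted list. These differ, since at least one input list is full. A product with a component from a pivoted list is not plain. Rule 3 meets the requirements by construction. The sums follow from (2). □

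Let $R_v$ and $r_v$ count the terms of $\mathcal G_v$ and $\mathcal H_v$. Let $Q_v$ and $q_v$ count their plain terms. A cause has $r=1$ and $q=0$, and a gate has

$$R_v=\prod_u r_u,\qquad Q_v=\prod_u q_u,\qquad r_v=R_v+\gamma,\qquad q_v=Q_v+\gamma,\tag{3}$$

where $\gamma=2,0,-2$ when $\mathcal G_v$ is free, pivoted or full, respectively. Computing all counts and labels takes $O(n)$ arithmetic operations.

Write $\mathcal G,R,Q$ for the list and counts of the top gate, and define

$$\rho(T,\eta)=\eta\,(R-Q)+Q+\kappa,\tag{4}$$

with $\kappa$ from Table 1.

Table 1: The correction $\kappa$

| top gate | $\mathcal G$ free | $\mathcal G$ pivoted | $\mathcal G$ full |
|---|---|---|---|
| dual | 1 | 1 | 0 |
| direct | 2 | 1 | −1 |

Prop. 2 records two properties of the counts.

**Proposition 2.** *(a) If $u$ is an input of $v$, then $r_v\ge r_u\ge1$. (b) $R\le3^{n/2}$.*

Proof: (a) Inductively, all lists are nonempty, so a full $\mathcal H_u$ has at least three terms. If $\mathcal G_v$ is not full, then $r_v\ge R_v\ge r_u$. If it is full, then $r_v\ge3r_u-2\ge r_u$.

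(b) Put $b_v=3^{|C_v|/2}$. We show by induction that $r_v$ is at most $b_v$, $b_v/\sqrt3$ or $b_v-2$ when $\mathcal H_v$ is full, pivoted or free, respectively. This holds at causes. If $\mathcal G_v$ is full, then $R_v\le b_v$. If it is pivoted, then $R_v\le b_v/\sqrt3$. If it is free, then one input list is free or two are pivoted. In the first case $R_v\le b_v-2$, and in the second $R_v\le b_v/3\le b_v-2$. Eqn. (3) completes the step, and $R_v\le b_v$ in every case. □

### 3.2. MF of a NAT Model

**Theorem 1.** *Every NAT model with tree $T$ has an MF with one auxiliary variable $d$ of domain size $\rho(T,\eta)$, and with potentials $f(d,e),f(d,c_1),\dots,f(d,c_n)$.*

Proof: We derive from $\mathcal G$ a list $\mathcal S$ and a number $\varepsilon\in\{0,1\}$ such that

$$s^k=\varepsilon\,\mathbf 1_C+\sum_{t\in\mathcal S}t^k.\tag{5}$$

If the top gate is dual, then $s^k=\mathbf 1_C-G^k$. Negate all terms. If $\mathcal G$ is full, delete $-\mathbf 1_C$ and set $\varepsilon=0$. Otherwise set $\varepsilon=1$.

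If the top gate is direct, then $s^k=G^k-\mathbf z_C$. If $\mathcal G$ is free, append the plain term $-\mathbf z_C$. If it is pivoted, replace $\tilde\ell^k$ by $\tilde\ell^k-\mathbf z_y$. In both cases set $\varepsilon=0$. If it is full, delete $\mathbf 1_C$ and $\mathbf z_C$ and set $\varepsilon=1$.

In all six cases, $\mathcal S$ has $R-Q$ non-plain terms and $Q+\kappa-1$ plain terms.

Let $\delta_k$ be the indicator of $e=e^k$. Put $\Delta_k=\delta_k-\delta_{k-1}$ and $\Delta=\sum_{k=1}^\eta\Delta_k$. Then $P(e|C)=\delta_0\otimes\mathbf 1_C+\sum_k\Delta_k\otimes s^k$. Substituting (5) gives

$$P(e|C)=(\delta_0+\varepsilon\Delta)\otimes\mathbf 1_C+\sum_{t\text{ plain}}\Delta\otimes t+\sum_{t\text{ non-plain}}\ \sum_{k=1}^\eta\Delta_k\otimes t^k.$$

This is a sum of $\rho(T,\eta)$ product functions. □

**Example 1.** *A single dual gate has $\rho=\eta+1$, which recovers [6]. A single direct gate has $\rho=\eta+2$. A dual gate over $n/2\ge2$ direct gates, with two causes each, has $\rho=\eta(3^{n/2}-2^{n/2})+2^{n/2}$. This attains Prop. 2 (b).*

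**Example 2.** *In a **chain**, the lowest gate has two causes, and each further gate adds one cause. From the bottom up, the gates have $r=3,3,5,5,\dots$, and their lists $\mathcal H$ alternate between full and pivoted. Hence $\rho\le\eta n+1$, with equality for odd $n$. Fig. 4 (c) of [1] is a chain with $n=5$. For a ternary effect and a direct top gate, the MF of [1] has 11 auxiliary variables and joint size $3^8\cdot4^3=419{,}904$. Theorem 1 gives one variable with 11 values.*

## 4. Minimality of the MF

We use the standard bound of tensor rank by the rank of a matrix flattening [11]. The task is to divide the causes between rows and columns so that every term contributes to the rank, at all levels together. Throughout Secs. 4.1 and 4.2, the model is $K$-regular.

### 4.1. Good Splits

A *split* of $C_v$ is an ordered partition $(A,B)$. Functions of an empty part are scalars. Each term factors as $t^k=t_A^k\otimes t_B^k$. Let $\Pi_B$ be the span of the products $\bigotimes_{i\in B}x_i$ with $x_i\in\{\mathbf 1_i,\mathbf z_i\}$. It contains $\mathbf 1_B$, $\mathbf z_B$ and the $B$-parts of plain terms. Independence always means linear independence.

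**Definition 4.** *A split $(A,B)$ is **good** for a list if the following hold.*

1. *For each $k\in K$, the parts $t_A^k$ are independent. If the list is free, they remain so when $\mathbf 1_A,\mathbf z_A$ are added.*
2. *The parts $t_B^k$, over all non-plain $t$ and all $k\in K$, are independent modulo $\Pi_B$.*
3. *The parts $t_B$ of plain terms are independent. If the list is not full, they remain so when $\mathbf 1_B,\mathbf z_B$ are added.*
4. *If the list is pivoted, its pivot is in $B$.*

Conditions 2 and 3 have the following consequence.

(†) For each $k\in K$, the parts $t_B^k$ of all terms are independent. Unless the list is full, they remain so when $\mathbf 1_B,\mathbf z_B$ are added.

We also use two elementary facts about families $X$ and $Y$ of functions of disjoint sets $S$ and $S'$. Both follow by applying dual functionals to the first factor.

(F1) If $X$ and $Y$ are independent, so are the products $x\otimes y$.

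(F2) If $X$ also remains independent when $\mathbf 1_S,\mathbf z_S$ are added, then the products remain independent when $\mathbf 1_{S\cup S'},\mathbf z_{S\cup S'}$ are added.

**Proposition 3.** *Every list $\mathcal G_v$ and $\mathcal H_v$ has a good split.*

Proof: We follow the three rules of Def. 3.

*Rule 1.* Take $A=\emptyset$ and $B=\{y\}$. Condition 2 is $K$-regularity, and the other conditions are immediate.

*Rule 2.* Take a good split of each input list. If at least two input lists are pivoted, exchange the two parts in exactly one of the pivoted lists. Let $A$ be the union of the resulting first parts and $B$ the union of the second parts. If $\mathcal G_v$ is pivoted, no exchange occurs, so condition 4 holds.

Consider condition 1 at a level $k\in K$. Each input contributes an independent family to side $A$, by its condition 1 or, if exchanged, by (†). So (F1) applies. If $\mathcal G_v$ is free, then some input list is free or was exchanged. Its family remains independent with $\mathbf 1$ and $\mathbf z$ added, so (F2) applies.

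For conditions 2 and 3, first suppose that no exchange occurred. For each input $u$, extend its plain $B$-parts to a basis of $\Pi_{B_u}$. Add its non-plain $B$-parts for all $k\in K$, and extend to a basis of all functions of $B_u$. The products of these basis elements form a basis of the functions of $B$. Those with every factor in its $\Pi_{B_u}$ span $\Pi_B$.

The $B$-part of a non-plain term at level $k$ is, up to a scalar, a basis product outside $\Pi_B$. That product determines the term, and any non-plain factor determines $k$. This gives condition 2. Condition 3 follows from (F1), and from (F2) when some input list is not full.

Now suppose that an exchange occurred. Then some pivoted input $u$ was not exchanged. So $\mathcal G_v$ has no plain term and $B\ne\emptyset$, which gives condition 3. The $B$-parts of $\mathcal G_v$ have the form $t_{B_u}^k\otimes x^k$. Here $t\in\mathcal H_u$, and $x$ ranges over products from the other inputs. For fixed $k$, the $x^k$ are independent by condition 1, (†) and (F1). Suppose that

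$$\sum_{k,t,x}\lambda_{k,t,x}\;t_{B_u}^k\otimes x^k\in\Pi_B.$$

By condition 2 for $u$, there is a functional that vanishes on $\Pi_{B_u}$, equals 1 on a chosen $t_{B_u}^k$, and vanishes on all the others. Applying it gives $\sum_x\lambda_{k,t,x}x^k=0$. Hence all coefficients are zero, and condition 2 holds.

*Rule 3.* Keep the split of $\mathcal G_v$. If $\mathcal G_v$ is free, its conditions 1 and 3 allow the two new terms. If it is full, the remaining terms together with $\mathbf 1_v,\mathbf z_v$ are the old terms up to sign. This gives conditions 1 and 3 for a free list. In both cases, non-plain terms change only in sign. If $\mathcal G_v$ is pivoted, the pivot is in $B$. So the $A$-parts are unchanged, and the $B$-parts change only by sign and by elements of $\Pi_B$. □

### 4.2. The Least Joint Size

Theorem 2 is our main result.

**Theorem 2.** *Every MF of a $K$-regular NAT model with tree $T$ has joint size at least $\rho(T,|K|)$. In particular, the CPT of a regular model has tensor rank exactly $\rho(T,\eta)$, and the MF of Theorem 1 is minimal.*

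Proof: Take a good split $(A,B)$ for $\mathcal G$. Arrange the CPT as a matrix with rows indexed by $(e,A)$ and columns indexed by $B$. A product function gives a matrix of rank at most one. Hence the joint size of an MF is at least the dimension of the row space $U$ of this matrix.

The functions $\mathbf 1_C$ and $s^k$ are sums of slices $P(e^a|C)$. So $U$ contains $\mathbf 1_B$ and, by (5), all rows of $\sum_{t\in\mathcal S}t_A^k\otimes t_B^k$.

Fix $k\in K$. Up to sign, the $A$-parts of $\mathcal S$ are among those of $\mathcal G$, except that $\mathbf z_A$ may be added when $\mathcal G$ is free. By condition 1 they are independent. Therefore $U$ contains $t_B^k$ for every $t\in\mathcal S$.

The non-plain $B$-parts of $\mathcal S$ agree with those of $\mathcal G$ up to sign and modulo $\Pi_B$. By condition 2, they give $|K|(R-Q)$ vectors that are independent modulo $\Pi_B$.

The plain $B$-parts of $\mathcal S$, together with $\mathbf 1_B$, are $Q+\kappa$ vectors in $\Pi_B$. If $\mathcal G$ is full, they are among its plain $B$-parts, up to sign. Otherwise they are among its plain $B$-parts with $\mathbf 1_B,\mathbf z_B$ added. By condition 3 they are independent.

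Thus $\dim U\ge|K|(R-Q)+Q+\kappa=\rho(T,|K|)$. □

### 4.3. Causes with Smaller Domains

Some hypothesis is needed in Theorem 2. A direct gate over two binary causes has rank at most 4, whereas $\rho=\eta+2$. The next two corollaries cover causes with the same domain size as the effect.

**Corollary 1.** *Let $\eta\ge2$, and let each cause have at least $\eta$ active values. For almost all parameters, the joint size in Theorem 1 is at most $\eta/(\eta-1)$ times the minimum.*

Proof: Apply Theorem 2 with $|K|=\eta-1$, and use $Q+\kappa\ge1$ in (4). □

**Corollary 2.** *Let each cause have at least $\eta\ge1$ active values. Let each gate have either no cause or at least four causes among its inputs. For almost all parameters, the least joint size is $\rho(T,\eta)$.*

Proof: At each gate with cause inputs, divide them into two bundles of at least two causes. Regard each bundle as one cause, with $H^k$ the product of the $H_i^k$. This cannot raise the rank, and it changes no label or count at a gate. It remains to show that $\mathbf 1,\mathbf z,H^1,\dots,H^\eta$ are independent on a bundle.

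Fix all but two causes $a,b$ of the bundle at their inactive values. For almost all parameters, $\mathbf z_a,H_a^1,\dots,H_a^\eta$ are independent and no $H_b^k$ is constant. A dependence would then take the form

$$\mathbf 1_a\otimes\mathbf 1_b=\lambda_0\,\mathbf z_a\otimes\mathbf z_b+\sum_k\lambda_kH_a^k\otimes H_b^k.$$

Dual functionals on $a$ show that $\lambda_0\mathbf z_b$ and each $\lambda_kH_b^k$ are constant. So all coefficients vanish, a contradiction. □

## 5. MF of Polynomial Size with Few Auxiliary Variables

By Example 1, one auxiliary variable may need exponentially many values. We now bound the domains and ask how many variables are needed. Fix an integer $N\ge\max(2n,\eta)$.

### 5.1. Groups of Light Inputs

Call a gate *heavy* if $r_v\ge N+2$. By Prop. 2 (a), all gates above a heavy gate are heavy. In this subsection, the top gate is assumed heavy. A *light input* is an input $u$ of a heavy gate with $r_u\le N+1$. The sets $C_u$ of the light inputs partition $C$. The *weight* of a set of light inputs is the product of their $r_u$.

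Let each heavy gate that has heavy inputs select one of them. This partitions the heavy gates into paths, each starting at a gate with no heavy input. On each path, list the light inputs gate by gate from the bottom. Scan this list, and close a *group* whenever the weight collected since the last group reaches $N$. What is left at the end of a path is its *remainder*. Let $j$ be the total number of groups.

**Proposition 4.** *Each group has weight in $[N,N^2)$, and each remainder has weight below $N$. Each path has a first group, consisting of inputs of its lowest gate. Moreover, $N^j\le3R$.*

Proof: A group has weight at most $(N-1)(N+1)$. The lowest gate $v$ of a path has only light inputs, and their weight is $R_v\ge r_v-2\ge N$. This proves the first two sentences.

Let $W$ be the weight of all light inputs, so that $N^j\le W$. Multiplying $R_v=\prod_ur_u$ over all heavy gates gives $W=R\prod_vR_v/r_v$, where $v$ ranges over the heavy gates other than the top. Each ratio is at most $1+2/(N+2)\le1+1/n$, and there are fewer than $n$ gates. Hence $W\le3R$. □

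### 5.2. The MF and Its Number of Variables

**Theorem 3.** *Let $N\ge\max(2n,\eta)$. Every NAT model has an MF with the following properties.*

1. *Each potential involves two variables, and these pairs form a tree.*
2. *Each auxiliary variable has at most $N^5$ values.*
3. *The number $j$ of auxiliary variables is at most $\max(1,\log_N3R)$.*

*If the model is $K$-regular for some $K$, and any MF of it has $j^*$ auxiliary variables with at most $N^5$ values each, then $j\le5j^*+1$.*

Proof: If the top gate is not heavy, then $\rho\le\eta(N+3)+2\le N^5$, and Theorem 1 gives $j=1$.

Otherwise, cut each path after every group except its last. To cut after an input $u$ of a gate $v$, divide $v$ into two gates of the same kind. The lower gate takes the input from the path, if any, and the light inputs of $v$ listed up to $u$. The upper gate takes the lower gate and all other inputs. By (1), this leaves $s_v^k$ unchanged, even if a new gate has only one input.

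The cuts yield $j$ *blocks*, arranged in a tree. A block is a path of $g\le n-1$ gates of alternating kinds. Its light inputs have weight $\omega<N^3$. Its other inputs, called *block inputs*, are highest gates of other blocks.

Consider a block with highest gate $v$. Expand $G_v^k$ by (2) along the block, without cancellation. Use the list $\mathcal H_u$ for each light input, and keep the factor of each block input unexpanded. Let the light inputs of the $i$th gate have weight $\omega_i$. The numbers of summands satisfy $x_1=\omega_1$ and $x_{i+1}=(x_i+2)\omega_{i+1}$, so $x_g\le(2g-1)\omega$.

Let the values $x$ of a variable $d_v$ index these summands for all $k$, together with $\mathbf 1_v$ and $\mathbf z_v$. Denote the indexed functions by $\phi_{v,x}$. Their number is at most $\eta(2n-3)N^3+2\le N^5$, and their span contains $\mathbf 1_v$, $\mathbf z_v$ and all $s_v^k$.

Each $\phi_{v,x}$ has one factor for each cause $c_i$ under a light input of the block. This defines $f(d_v,c_i)$. It also has one factor for each block input $u$, lying in the span of $\mathbf 1_u$, $\mathbf z_u$ and the $s_u^k$. Write that factor as $\sum_{x'}f(x,x')\phi_{u,x'}$, which defines $f(d_v,d_u)$. Signs are absorbed into any one factor.

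By induction, summing the potentials below $d_v=x$ over the lower auxiliary variables gives $\phi_{v,x}$. At the top block, each $P(e^a|C)$ is a combination of the $\phi_{v,x}$, which defines $f(d_v,e)$. This proves properties 1 and 2. Prop. 4 gives property 3.

For the last statement, Theorem 2 gives $N^{5j^*}\ge\rho(T,1)\ge R-1$. Hence $3R\le6N^{5j^*}<N^{5j^*+2}$, since $N\ge4$. So $j\le5j^*+1$. □

With $N=\max(2n,\eta)$, the MF has size polynomial in $n$, $m$ and $\eta$. By Prop. 2 (b), it has $O(n/\log n)$ auxiliary variables. For fixed $\eta$, the last NAT of Example 1 shows that this order is necessary under any polynomial domain bound. The hypothesis of the last statement of Theorem 3 holds for almost all models without binary causes.

The block construction also applies with one block per gate, treating every input gate as a block input. Each gate then has one variable with $\eta+2$ values, so it need never use more variables or asymptotically more space than the MF of [1].

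## 6. Inference with NAT-Modeled Bayesian Networks

Following [1], a NATBN is a BN in which every node with several parents has a NAT model. Its *skeleton* is its graph with directions dropped and without moralization. By inference we mean the exact computation of evidence probabilities and single-variable posteriors.

### 6.1. Junction Trees from the Skeleton

Rosenkrantz et al. [12] obtained tractable inference on skeletons of bounded treewidth for CPTs given by symmetric functions. Theorem 4 gives a bound of this type for NAT models.

**Theorem 4.** *Let a NATBN have domain sizes at most $\nu$, and let $\hat\rho\ge1$ bound $\rho$ for all its NAT models. Given a tree decomposition of its skeleton of width $w$, inference takes $(\nu\hat\rho)^{w+1}$ times polynomially many arithmetic operations.*

Proof: Apply Theorem 1 to each NAT model. Add its auxiliary variable $d$ to every bag that contains its effect $e$. The bags containing $d$ are connected. Every cause shares a bag with $e$, and hence with $d$. So the result is a junction tree that covers all potentials, and each cluster has at most $(\nu\hat\rho)^{w+1}$ states.

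The product of all potentials, summed over the auxiliary variables, is the joint distribution. Sum-product propagation in a junction tree computes the marginal of this product at every cluster [13]. It uses no division, so negative entries are allowed. □

**Example 3.** *Place $n=a^2$ root causes on an $a\times a$ grid, with $a\ge2$. Let two effects depend on all of them through chains. One chain snakes along the rows and the other along the columns. With Theorem 1, the clusters $\{d_1,d_2,c_i\}$, $\{d_1,e_1\}$ and $\{d_2,e_2\}$ form a junction tree of total size $O(m\eta^2n^3)$.*

*Now consider any conversion that gives each gate its own connected segment, linked as in the NAT, such as that of [1]. Contract each segment into the last cause that its gate adds. The result contains the grid, which has treewidth $a$. Hence every junction tree of the converted network has a cluster with more than $2^{\sqrt n}$ states.*

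### 6.2. A Lower Bound for All Algorithms

Theorem 5 shows that a large rank makes inference hard, whether or not an MF is used. The proof turns each group of Sec. 5.1 into an equality test. It borrows a basis computation from Raz and Shpilka [14] and the interpolation method of Valiant [15].

**Theorem 5.** *Let $T$ have $n$ causes, and let $R\ge(2n)^{5h^2}$ for an integer $h\ge2$. Counting the $h$-cliques of a graph with at most $n$ vertices reduces to inference in NATBNs whose skeleton has treewidth at most two. Their only NAT model has tree $T$, a binary effect and ternary causes. The reduction takes time polynomial in $n$, with an exponent independent of $T$ and $h$.*

Proof: Take $\eta=1$, and give the two active values of each cause the probabilities $1/3$ and $2/3$. This model is regular. We omit the level index.

Let $N=2n$. The top gate is heavy. By Theorem 2 and the construction in Theorem 3, the number $j$ of groups satisfies $N^{5j}\ge R-1$. So $h^2\le j\le n$. Pad the graph with isolated vertices to $M=N-2$ vertices.

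*Equality tests.* For a group $\Gamma$, unite good splits of its lists $\mathcal H_u$ into a split $(A,B)$. Then

$$H_\Gamma:=\bigotimes_{u\in\Gamma}H_u=\sum_tt_A\otimes t_B$$

has between $N$ and $N^2$ terms. By condition 1, (†) and (F1), the $t_A$ are independent, and so are the $t_B$.

Choose $M$ terms $t_1,\dots,t_M$ whose $A$-parts are independent modulo the span of $\mathbf 1_A,\mathbf z_A$. Choose functionals $\alpha_x$ that vanish on $\mathbf 1_A,\mathbf z_A$ and satisfy $\alpha_x((t_y)_A)=[x=y]$. Choose $\beta_y$ equal to 1 on $(t_y)_B$ and 0 on all other $B$-parts. Then $(\alpha_x\otimes\beta_y)(H_\Gamma)=[x=y]$.

Expand $s$ by (2) at the heavy gates only. One summand is $\pm\bigotimes_uH_u$, taken over all light inputs. Every other summand has a factor $\mathbf 1_v$ or $\mathbf z_v$ for some heavy gate $v$. By Prop. 4, some group lies entirely below $v$, and the functionals $\alpha_x$ of that group annihilate the summand.

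Now set the causes under all remainders inactive, and apply $\alpha_{x_\Gamma}\otimes\beta_{y_\Gamma}$ to each group. This maps $s$ to

$$\pm\prod_\Gamma[x_\Gamma=y_\Gamma],\tag{6}$$

with a fixed sign.

*Computing the functionals.* On one side of a group, only the values on $L\le N^2+2$ given product functions are prescribed. Each configuration of that side yields a vector of $L$ values. We find at most $L$ configurations whose vectors span all these vectors. To do so, add one cause at a time, extend each retained configuration by the three values of that cause, and retain a basis. This is correct because an extension multiplies the vector coordinatewise by a fixed vector.

Solving linear systems now expresses each functional as a rational combination of evaluations at these configurations. All of this takes polynomial time.

*The network.* Create uniform roots $x_1,\dots,x_h$, each ranging over the $M$ vertices. Assign to each group a pair $a<b$, so that every pair is used. Side $A$ of the group uses the functional $\alpha_{x_a}$. Side $B$ uses the sum of $\beta_y$ over the neighbors $y$ of $x_b$.

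For each side, write its functional as a combination of evaluations at configurations $\pi$, with coefficients $\lambda_{x,\pi}$, where $x$ is the value of its root. Let $Z$ be a positive integer bounding all sums $\sum_\pi|\lambda_{x,\pi}|$. Give that root a child $o$. It takes the value $(\pi,\operatorname{sign}\lambda_{x,\pi})$ with probability $|\lambda_{x,\pi}|/Z$, and the value *fail* otherwise.

The causes of the side are deterministic children of $o$. They take configuration $\pi$, or are inactive on *fail*. A further binary child of $o$ is true with probability $1$, $\theta$ or $0$ when $o$ has sign $+$, has sign $-$, or fails, respectively. Causes under remainders are roots that are surely inactive. Deleting $e$ from the skeleton leaves a forest, so the treewidth is at most two.

The probability that $e=e^1$ and all $2j$ binary children are true is a polynomial in $\theta$ of degree at most $2j$. Inference at $2j+1$ rational values in $[0,1]$ determines it. By (6), its value at $\theta=-1$ is $\pm M^{-h}Z^{-2j}$ times the number of pairwise adjacent tuples $(x_1,\dots,x_h)$. That number is $h!$ times the number of $h$-cliques. □

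We use the Exponential Time Hypothesis (ETH) through the following consequence [16]: for some $\epsilon>0$, 3-colorability of graphs with $p$ vertices cannot be decided in time $O(2^{\epsilon p})$.

**Corollary 3.** *Let $T_2,T_3,\dots$ be NATs, where $T_n$ has $n$ causes and can be constructed in time polynomial in $n$. Consider NATBNs with rational parameters whose NATs belong to this sequence.*

1. *If $\rho(T_n,1)$ is polynomially bounded, inference takes polynomial time for every fixed skeleton treewidth.*
2. *If $\log\rho(T_n,1)/\log n\to\infty$ and ETH holds, inference does not take polynomial time, even at skeleton treewidth two.*

Proof: We have $|\rho(T,1)-R|\le2$ and $\rho(T,\eta)\le\eta\,\rho(T,1)$. For fixed width, a tree decomposition can be found in linear time [17]. So statement 1 follows from Theorem 4.

For statement 2, fix $h$. Theorem 5 applies to all large $n$. A polynomial inference algorithm would therefore count $h$-cliques in time $O(n^c)$, with $c$ independent of $h$. Divide a graph with $p$ vertices into $h$ nearly equal parts, and join compatible proper 3-colorings of different parts. This reduces 3-colorability to finding an $h$-clique among at most $h\,3^{\lceil p/h\rceil}$ vertices. For large $h$, the resulting running time contradicts ETH. □

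## 7. Conclusion

We gave every multi-valued NAT model an exact MF with one auxiliary variable, and proved its size minimal among all MFs for regular models. When that size is too large, an MF of polynomial size is available. Its number of auxiliary variables is within a constant factor of optimal for $K$-regular models. For efficiently constructible sequences of NATs, polynomial rank makes inference tractable on skeletons of bounded treewidth. Under ETH, rank that eventually exceeds every polynomial makes it intractable.

The exact rank remains undetermined for non-regular models outside Corollary 2, including general NATs over binary causes. The exponents in Theorem 3 have not been optimized, and we have not evaluated the MFs experimentally.
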